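# Exact almost sure efficiency bounds for statistical estimation in the mixed fractional model

Claude

*Autonomous unpublished manuscript*

**Abstract.** One trajectory of $aB^H+bW$, with $H\in(0,3/4)\setminus\{1/4,1/2\}$, is observed on uniform partitions whose sizes form a regularly growing sequence, such as the powers of two or all integers. For estimators using one partition at a time, we find the smallest possible almost sure error, with its exact constant, for $H$, for $a^2$ and, when $H>1/4$, for $b^2$. The lower bound holds at Lebesgue almost every parameter, and an explicit estimator attains it. For the sizes $\lfloor 2^{j^\gamma}\rfloor$, $0<\gamma\le1$, there is a phase transition: the one-step Whittle estimator attains the bound if and only if $\gamma\ge\gamma_c$. For the quadratic variation of a pure Wiener process, $\gamma_c=2/3$.

*MSC 2020:* 60G22, 62M09, 62F12, 60F15.

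## 1. Introduction

Fractional Brownian motion $B^H$, $0<H<1$, is the centered Gaussian process with $B_0^H=0$ and $\mathsf E(B_t^H-B_s^H)^2=|t-s|^{2H}$. Adding an independent Wiener process gives the mixed model
$$M_t=aB^H_t+bW_t,\qquad t\in[0,1],\quad a,b>0.\tag{1}$$
One trajectory does not determine $H$ when $H>3/4$ [1], and does not determine $b$ when $H<1/4$ [16].

Dozzi, Mishura and Shevchenko [6] estimated the parameters from quadratic variations over $n=2^k$ equal intervals. For $H\in(0,3/4)\setminus\{1/2\}$, their estimator of $H$ has almost sure error $o(n^{-\beta+\varepsilon})$ for every $\varepsilon>0$, where $\beta=\min(1/2,\,3/2-2H)$.

Our aim is to determine exactly how far such bounds can be improved. We let $n$ run through a set $\mathcal N$ satisfying the growth condition (2) below. An *estimator* at stage $n$ is any measurable function of the sample $(M_{j/n})_{0\le j\le n}$. We assume $H\in(0,3/4)\setminus\{1/4,1/2\}$, with all parameters unknown.

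For $\psi=H$, $\psi=a^2$ and, if $H>1/4$, $\psi=b^2$, we find an explicit sequence $r_n$ such that every estimator satisfies
$$\limsup_{n\in\mathcal N}|\hat\psi_n-\psi|/r_n\ge1\quad\text{a.s.}$$
at Lebesgue almost every parameter. We also construct an estimator satisfying the opposite inequality at every parameter. The bound depends on $\mathcal N$ only through its counting function, and there are three regimes.

- For dyadic partitions, $r_n$ is asymptotic to $\sqrt{2\log\log n}$ times the Cramér–Rao standard deviation in Whittle's form.
- For $n=\lfloor2^{j^\gamma}\rfloor$, $0<\gamma<1$, the order is the same, but the constant changes. Below a critical exponent $\gamma_c\in(0,1)$, the one-step Whittle estimator is strictly worse than one that damps high frequencies.
- For all integers, the order itself changes. Already for $M=bW$, the exact bound for $b^2$ is $b^2n^{-1/2}\big(\tfrac{128}{3}\log n\,\log\log n\big)^{1/4}$.

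Optimality in distribution has been studied extensively. Minimax rates for mixed models are proved in [2], and local asymptotic normality in [3, 17]. These results concern the law of one sample, whereas almost sure errors depend on the joint law of all samples. Almost sure upper bounds for particular estimators in related models appear in [4, 12]. For growing independent samples, lower bounds of iterated logarithm order go back to Farrell [10]; see [7] for a general version up to constants. The role of nesting in the convergence of quadratic variation is classical [8, 11].

Several of our tools are borrowed. Averaging likelihood ratios and taking a truncated second moment is a standard method in minimax testing [9, 13]. The two constraints in Propositions 2.1 and 2.2 are those of Derrida's two-level random energy model [5]. The covariance calculation in Lemma 2.2 is of the kind used in [15]. The main new step is a change of the law of the trajectory that imitates a change of parameter on one partition, yet is undetectable when that partition is chosen at random.

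Section 2 studies weighted quadratic variations jointly over all partitions. Section 3 contains the lower bound, the optimal estimator and the phase transition. Section 4 evaluates the bound in examples.

## 2. Asymptotic behaviour of weighted quadratic variations

### 2.1. Partitions and weights

For an infinite set $\mathcal N\subset\mathbb N$ put
$$\Lambda(x)=\log\#(\mathcal N\cap[1,x]),\qquad \ell(x)=\log\log x,\qquad \gamma(x)=\ell(x)/\Lambda(x).$$
Throughout, $\mathcal N$ is *regular*: it meets $[x,2x)$ for all large $x$, and, as $x\to\infty$,
$$\log\#(\mathcal N\cap[x,2x))+\ell(x)\sim\Lambda(x),\qquad \Lambda(y)\sim\Lambda(x)\ \text{ whenever }\log y\sim\log x.\tag{2}$$
In particular, $\ell(x)\le\Lambda(x)\le\log x$ for large $x$. The set $\{\lfloor2^{j^\gamma}\rfloor\}$, $0<\gamma\le1$, is regular with $\gamma(x)\to\gamma$. The set $\{2^j3^k\}$ is regular with $\gamma(x)\to1/2$. The integers and the primes are regular with $\gamma(x)\to0$.

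The noise $dM$ has spectral density
$$f_\theta(\lambda)=b^2+A|\lambda|^{1-2H},\qquad A=a^2(2\pi)^{1-2H}\Gamma(2H+1)\sin\pi H.$$
This means that $\mathsf E|\int\varphi\,dM|^2=\int|\hat\varphi|^2f_\theta$, where $\hat\varphi(\lambda)=\int e^{-2\pi\mathrm i\lambda t}\varphi(t)\,dt$. We use the parameter $\theta=(H,A,b^2)$, ranging over
$$\Theta=\big((0,3/4)\setminus\{1/4,1/2\}\big)\times(0,\infty)^2.$$

Let $h=\min(H,1/2)$ and $d=1+2h$. Put $D=A$ for $H<1/2$ and $D=b^2$ for $H>1/2$, so that $f_\theta(\lambda)\sim D|\lambda|^{1-2h}$ at infinity. Define
$$\beta_1=\tfrac12-2(H-h),\qquad\beta_3=2h-\tfrac12,\qquad g(x)=\big(x^{\beta_1-1/2}\log x,\ x^{\beta_1-1/2},\ x^{\beta_3-1/2}\big)^\top.$$
For $H<1/4$, the third coordinate of $g$, and of the coefficient vectors $p$ below, is deleted. We also allow the *Wiener model*, in which $a=0$ is known. There $\theta=D=b^2$, $h=1/2$, and only the third coordinate $g=1$ is kept.

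Sampling identifies frequencies that differ by a multiple of $n$. This is described by
$$S(x)=\sum_{m\in\mathbb Z}|x+m|^{-d},\qquad \phi(x)=\frac{|x|^{-d}}{S(x)},$$
$$q(x)=\sum_m\phi(x+m)^2,\qquad G(x)=\sum_m\phi(x+m)\,g(|x+m|).$$
The functions $S,q,G$ are even and 1-periodic, and $\sum_m\phi(x+m)=1$. For $0<t\le1$ set
$$q_t=1-q+tq,\qquad\Gamma_t=\int_0^{1/2}\frac{GG^\top}{q_t},\qquad v_j(t)=(\Gamma_t^{-1})_{jj},\qquad w_{j,t}=\frac{e_j^\top\Gamma_t^{-1}G}{q_t}.$$
For a weight $w$, write
$$\sigma_1^2(w)=\int_0^{1/2}w^2q,\qquad\sigma_2^2(w)=\int_0^{1/2}w^2(1-q).$$
For $i\in\{1,3\}$ and $0<\gamma\le1$, the constant in our bound is given by
$$\boxed{\ \kappa_i(\gamma)^2=\min_{0<t\le1}\Psi(t),\qquad\Psi(t)=\Big(1-\gamma+\frac\gamma t\Big)v_i(t).\ }\tag{3}$$

Below, $C$ is a large and $\rho$ a small positive constant. They may change from line to line and are locally uniform in $\theta$. The notation $n^{o(1)}$ means $O(n^\varepsilon)$ for every $\varepsilon>0$.

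For $0<x\le1/2$ and $m\ne0$, the definitions give
$$\begin{gathered}
\phi(x+m)\le Cx^d|m|^{-d},\qquad q\ge1/C,\qquad 1-q\asymp x^d,\qquad q_t\asymp t+x^d,\\
|G-g|\le Cx^d|g|,\qquad1\le|g|\le Cx^{\rho-1/2},\qquad x^{d-1}|g|\le Cx^\rho .
\end{gathered}\tag{4}$$
Each differentiation in $x$ multiplies these upper bounds by at most $C/x$. Also $1-q(x)\sim4\zeta(d)x^d$ as $x\to0$, where $\zeta$ is the Riemann zeta function.

The coordinates of $g$ have distinct orders of growth at zero, and $G-g\to0$ there. Hence
$$\liminf_{x\to0}|p^\top G(x)|>0\qquad\text{for }p\ne0.\tag{5}$$
In particular, $0<\Gamma_1\le\Gamma_t\le\Gamma_1/t$.

**Lemma 2.1.** *Let $i\in\{1,3\}$, $\nu_i=2\beta_i/d\in(0,1)$ and $\Gamma_*=\int_0^\infty gg^\top(1+z^d)^{-1}dz$.*

*(a) If $w=p^\top G/q_t$, then $\sigma_1(w),\sigma_2(w)\ge|p|/C$ and $\int_0^{1/2}\big(w^2+(xw')^2\big)\le C\sigma_1^2(w)$.*

*(b) We have $v_2(t)\le Cv_1(t)\log^2(2/t)$ and, locally uniformly in $H$,*
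$$v_i(t)\sim(4\zeta(d))^{\nu_i}(\Gamma_*^{-1})_{ii}\,t^{1-\nu_i},\qquad t\to0.$$

*(c) The minimum of $t\sigma_1^2(w)+\sigma_2^2(w)$ subject to $\int_0^{1/2}wG=e_j$ is $v_j(t)$. It is attained only at $w_{j,t}$.*

*(d) If $\Psi(t)\le\Psi(1)$, then $t\ge\gamma^C/C$. If $t$ minimizes $\Psi$, $w=w_{i,t}$ and $\tau^2=t^2\sigma_1^2+\sigma_2^2$, then*
$$t^2\sigma_1^2\le\gamma\tau^2,\qquad\kappa_i(\gamma)=v_i(t)/\tau.$$

*Proof.* We use the substitution $x=\delta z$, where $\delta^d=t/(4\zeta(d))$.

(a) The lower bounds follow from $q_t\le1$ and (5). Since $|xq_t'|\le Cq_t$, it remains to bound the $L^2$ norm of $x(p^\top G)'/q_t$ by a multiple of that of $p^\top G/q_t$. By (4), replacing $G$ by $g$ changes both norms by $O(|p|)=O(\sigma_1)$.

The span of the coordinates of $g$ is finite-dimensional and invariant under dilations and under $x\,d/dx$. On this span, the norms of $L^2((0,z_0),(1+z^d)^{-2}dz)$, $1/2\le z_0\le\infty$, are uniformly equivalent. The substitution now proves the claim.

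(b) We have $p^\top g(\delta z)=\bar p^\top g(z)$, where
$$\bar p=\big(\delta^{\beta_1-1/2}p_1,\ \delta^{\beta_1-1/2}(p_2+p_1\log\delta),\ \delta^{\beta_3-1/2}p_3\big)^\top.$$
Dominated convergence gives $\int_0^{1/2}(p^\top g)^2/q_t\sim(\delta/t)\,\bar p^\top\Gamma_*\bar p$, uniformly in $p\neq0$. Replacing $g$ by $G$ changes the square root of the integral by $O(|p|)=O(|\bar p|\,|\log\delta|)$. This is negligible because $\delta/t\asymp\delta^{1-d}$. Both assertions follow from $v_j(t)=\sup_p p_j^2/(p^\top\Gamma_tp)$.

(c) The constraint gives $\int ww_{j,t}q_t=v_j(t)=\int w_{j,t}^2q_t$. Apply the Cauchy–Schwarz inequality.

(d) By (b), $\Psi(t)\ge\gamma t^{-\nu_i}/C$. This gives the first claim and the existence of a minimizer. Differentiating $\Gamma_t^{-1}$ gives $v_i'(t)=\sigma_1^2$, so
$$t^2\Psi'(t)=t^2\sigma_1^2-\gamma\tau^2.$$
At a minimizer this is nonpositive, and it vanishes if $t<1$. Whether $t<1$ or $t=1$, it follows that $v_i(t)=(1-\gamma+\gamma/t)\tau^2$. Thus $\Psi(t)=v_i(t)^2/\tau^2$. ∎

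We call $w=p^\top G/q_t$ *moderate* at stage $n$ if $t,|p|\ge\Lambda(n)^{-C_0}$ and $|p|\le C_0$, for some fixed $C_0$. Constants may depend on $C_0$. The weights $w_{j,t}$ with $t\ge\Lambda^{-C}$ are moderate.

Moderate weights and their $H$-derivatives are $O(\Lambda^Cx^{\rho-1/2})$. Hence the corresponding $H$-derivatives of $\sigma_1^2$, $\sigma_2^2$ and $\log v_j(t)$ are $O(\Lambda^C)$. By the derivative bounds following (4), the Riemann sums of mesh $1/n$ used below differ from their integrals by $O(n^{-\rho})$. All weights are set to zero at the integers.

### 2.2. Fourier coefficients

Fix $\theta$ and put
$$X_k=\int_0^1e^{-2\pi\mathrm ikt}dM_t,\qquad Z_0=X_0,\qquad Z_k=\frac{X_k}{\sqrt{D|k|^{1-2h}}}\quad(k\ne0).$$
Write the covariance matrix $\Sigma=(\mathsf EZ_k\bar Z_l)$ as
$$\Sigma=\operatorname{diag}\Big(\frac{f_\theta(k)}{D|k|^{1-2h}}\Big)+E,$$
where the diagonal matrix has entry 1 at $k=0$. Define $E'$ in the same way under another parameter $\theta'$, keeping the normalization $D|k|^{1-2h}$ of $\theta$. Let $\langle k\rangle=1+|k|$.

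**Lemma 2.2.** *We have $C^{-1}I\le\Sigma\le CI$ on $\ell^2(\mathbb Z)$. For $0<\varepsilon<h$ and $|k|\ge|l|$,*
$$|E_{kl}|\le C_\varepsilon\langle k\rangle^{-1/2-h+\varepsilon}\langle l\rangle^{h-1/2}.\tag{6}$$
*For $\theta'$ close enough to $\theta$, the entries of $E'-E$ satisfy the same bound multiplied by $|\theta'-\theta|$.*

*Proof.* Let $\varphi$ be a trigonometric polynomial. By the spectral formula, $\mathsf E|\int_0^1\varphi\,dM|^2$ is comparable to the squared Sobolev norm of $\varphi\mathbf 1_{[0,1]}$ on $\mathbb R$ of order $1/2-h$. For $H>1/2$, the integrable pole of $f_\theta$ is handled by $|\widehat{\varphi\mathbf 1_{[0,1]}}|\le\|\varphi\|_{L^2(0,1)}$.

For orders in $[0,1/2)$, extension by zero is bounded from the Sobolev space on $(0,1)$ to that on $\mathbb R$ [14, Ch. 1, §11]. Periodization is bounded in the other direction. So this norm is equivalent to the periodic Sobolev norm, which proves the first assertion.

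Next,
$$\mathsf EX_k\bar X_l=\int\frac{\sin^2\pi\lambda}{\pi^2(\lambda-k)(\lambda-l)}f_\theta(\lambda)\,d\lambda,$$
and the kernel integrates to $\mathbf 1_{k=l}$. Let $f$ be either $f_\theta$ or $(f_{\theta'}-f_\theta)/|\theta'-\theta|$, and put $s=1-2h+\varepsilon/2\in(0,1)$. Then $\int_{-1}^1|f|\le C$, and $|f|+|\lambda f'|\le C|\lambda|^s$ for $|\lambda|\ge1/2$. For such $\lambda$ and $k\ne0$,
$$|f(\lambda)-f(k)|\le C|\lambda-k|\max(|k|,|\lambda|)^{s-1}.$$
Therefore the integral of the kernel against $f-f(k)$ is bounded by
$$C|k|^{s-1}+C\int\frac{\max(|k|,|\lambda|)^{s-1}}{1+|\lambda-l|}\,d\lambda\le C|k|^{s-1}\log(2|k|).$$
Normalizing gives both bounds. The case $k=l=0$ is immediate. ∎

For nonzero residues $k$ modulo $n$, represented in $(-n/2,n/2]$, define
$$Y_{n,k}=\frac{2\pi\mathrm i}n\sum_{j=0}^{n-1}e^{-2\pi\mathrm ikj/n}\Big(M_{j/n}-\frac jnM_1\Big)=\sum_m\frac{X_{k+mn}}{k+mn}.$$
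The second equality follows from the Fourier expansion of the Hölder continuous function $M_t-tM_1$. Put
$$F_{n,k}(\theta)=\sum_m\frac{f_\theta(k+mn)}{(k+mn)^2},\qquad F^0_{n,k}(\theta)=Dn^{-d}S(k/n),$$
and let $\eta_{n,k}=Y_{n,k}/\sqrt{F^0_{n,k}(\theta)}$, $\eta_{n,0}=Z_0$.

The vector $\eta_n$ is an invertible linear transform of the sample. We have $\eta_n=\Pi_nZ$, where the row $k\neq0$ of $\Pi_n$ has entries $\operatorname{sgn}(l)\sqrt{\phi(l/n)}$ for $l\equiv k\pmod n$, and zeros elsewhere. Thus $\Pi_n\Pi_n^\top=I$.

By (4), (6) and the convergence of $\sum_{m\ge1} m^{-d/2-1/2+\varepsilon}$,
$$|(\Pi_nE\Pi_n^\top)_{kl}|\le C_\varepsilon(\langle k\rangle\langle l\rangle)^{\varepsilon-1/2}.\tag{7}$$
The same bound holds for $E'-E$ with the extra factor $|\theta'-\theta|$.

### 2.3. Quadratic forms

Let $\|K\|^2=\frac12\sum|K_{kl}|^2$, with inner product $\langle\cdot,\cdot\rangle$. For a real matrix with $K_{kl}=K_{lk}=K_{-k,-l}$ and $\|K\|<\infty$, put
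$$Q(K)=\tfrac12\sum_{k,l}K_{kl}(Z_k\bar Z_l-\Sigma_{kl}).$$
Lemma 2.2 gives $\mathsf EQ(K)^2\le C\|K\|^2$. By Gaussian hypercontractivity, every $L^r$ norm of $Q(K)$ is at most $C_r\|K\|$. As in [6, Proposition 2.1], polynomially many such forms at stage $n$ are therefore almost surely bounded by $n^{o(1)}$ times their standard deviations.

Call $K$ *admissible* at stage $n$ if
$$\|K\|\le n^{o(1)},\qquad\|K\|_{\rm op}+\|(\Sigma-I)K\|\le Cn^{-\rho}.$$
Let $\mathsf P^K$ be the probability with density proportional to $e^{Q(K)}$ with respect to $\mathsf P_\theta$.

For a weight $w$, set
$$T_n=T_n(w)=n^{-1/2}\,\Pi_n^\top\operatorname{diag}(w(k/n))\,\Pi_n.$$
The corresponding *weighted quadratic variation* is
$$Q(T_n)=\frac1{2\sqrt n}\sum_kw(k/n)\big(|\eta_{n,k}|^2-\mathsf E|\eta_{n,k}|^2\big).$$
Split $T_n=U_n+V_n$ into its diagonal and off-diagonal parts. Direct multiplication gives
$$\Pi_n(tU_n+V_n)\Pi_n^\top=n^{-1/2}\operatorname{diag}\big((wq_t)(k/n)\big).\tag{8}$$

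**Lemma 2.3.** *(a) If $K$ is admissible, then*
$$\log\mathsf Ee^{Q(K)}=\tfrac12\|K\|^2+O(n^{-\rho}).\tag{9}$$
*Under $\mathsf P^K$, the sequence $Z$ is centered Gaussian, and its covariance differs from $\Sigma+K$ by $O(n^{-\rho})$ in the norm $\|\cdot\|$.*

*(b) For moderate $w$, the matrices $U_n,V_n$ are admissible, and*
$$\|U_n\|^2=\sigma_1^2+O(n^{-\rho}),\qquad\|V_n\|^2=\sigma_2^2+O(n^{-\rho}).$$
*For $R\ge2$, the rows with $|k|\notin(n/R,nR)$ contribute at most $\Lambda^CR^{-\rho}$ to either squared norm.*

*Proof.* (a) Since $Z_{-k}=\bar Z_k$, the sequence $Z$ is a unitary image of a real Gaussian sequence. Diagonalization gives $Q(K)=\frac12\sum\lambda_j(\xi_j^2-1)$, where the $\xi_j$ are independent standard Gaussian variables and the $\lambda_j$ are the eigenvalues of $\Sigma^{1/2}K\Sigma^{1/2}$. Here
$$\max|\lambda_j|=O(n^{-\rho}),\qquad\sum\lambda_j^2=\operatorname{tr}(\Sigma K\Sigma K)=2\|K\|^2+O(n^{-\rho}).$$
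This proves (9). The new covariance is $(\Sigma^{-1}-K)^{-1}=\Sigma+\Sigma K\Sigma+O(\|K\|\,\|K\|_{\rm op})$, and $\|\Sigma K\Sigma-K\|=O(n^{-\rho})$.

(b) The squared norms are Riemann sums for $\sigma_1^2$ and $\sigma_2^2$. The squares of the entries in row $k$ of $T_n$ sum to $n^{-1}(w^2\phi)(k/n)$, so (4) gives the last assertion. The operator norms are at most $2n^{-1/2}\max_k|w(k/n)|=O(n^{-\rho})$.

To bound $\|(\Sigma-I)K\|$ for $K=U_n,V_n$, take $R=\sqrt n$ and discard the rows outside $\sqrt n<|k|<n^{3/2}$. On the remaining indices, $\Sigma-E-I$ has operator norm $O(n^{-\rho})$. By (6), the corresponding columns of $E$ have total norm $n^{o(1)}$. Multiplying these two bounds by $\|K\|$ and $\|K\|_{\rm op}$, respectively, finishes the proof. ∎

### 2.4. Almost sure behaviour

The diagonal part varies slowly with $n$, so its fluctuations are governed by $\ell$. The off-diagonal parts are nearly orthogonal for most pairs of partitions, so their fluctuations are governed by $\Lambda$. The next two propositions make this precise.

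Let $N=2^{\lfloor\log_2n\rfloor}$, $m_n=\lceil\ell(N)\rceil$ and $\mathcal T_n=\{e^{-k/m_n}:k=0,1,\dots\}$.

**Proposition 2.1.** *Fix $\varepsilon,C_0>0$. Almost surely, for all large $n\in\mathcal N$ and all $w=w_{j,t}$ with $t\in\mathcal T_n$, $t\ge\Lambda(N)^{-C_0}$, we can write $Q(T_n)=\sigma_1\xi_1+\sigma_2\xi_2$, where*
$$\xi_1^2\le(2+\varepsilon)\ell(n),\qquad\xi_1^2+\xi_2^2\le(2+\varepsilon)\Lambda(n).\tag{10}$$
*Consequently,*
$$Q(T_n)^2\le(2+\varepsilon)\Lambda(n)\big(1-\gamma(n)+\gamma(n)/t\big)v_j(t).\tag{11}$$

*Proof.* There are $O(\ell^2)$ weights to consider. Put $m=m_n$ and
$$u(y)=w(y)\phi(y)\mathbf 1_{|y|\le m},\qquad U(s)=s^{-1/2}\operatorname{diag}(u(k/s)),\quad N\le s\le2N.$$
These matrices are admissible, by the argument of Lemma 2.3(b). The matrix $U(n)$ is obtained from $U_n$ by deleting the entries with $|k|>mn$. Since
$$\sum_{l:\,|x+l|>m}\phi(x+l)^2\le C(1-q(x))/m,$$
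the deleted part has squared norm at most $C\|V_n\|^2/m$. Hence $U(n)$ and $T_n-U(n)$ are orthogonal, with norms at most $(1+o(1))\sigma_1$ and $(1+o(1))\sigma_2$. Set
$$\xi_1=Q(U(n))/\sigma_1,\qquad\xi_2=Q(T_n-U(n))/\sigma_2.$$

For a unit vector $z\in\mathbb R^2$ and $\delta>0$, (9) gives
$$\mathsf P\big(z_1\xi_1+z_2\xi_2>(1+\delta)\sqrt{2\Lambda(n)}\big)\le e^{-(1+\delta)\Lambda(n)}$$
for large $n$. At the $k$th element of $\mathcal N$, we have $\Lambda(n)=\log k$ and at most $C\log^2k$ weights. The Borel–Cantelli lemma and a finite net of directions prove the second inequality in (10).

For the first inequality, note that $u\in C^1(0,\infty)$ by the last bound in (4). If $x$ is the distance from $y$ to $\mathbb Z$, then
$$|u(y)|+|yu'(y)|\le C(|w(x)|+|xw'(x)|),$$
and the left side is $O(\Lambda^C)$ for $y\ge1/2$. Riemann approximation and Lemma 2.1(a) yield
$$\|U(s)\|\le(1+o(1))\sigma_1,\qquad\|sU'(s)\|\le C\sqrt m\,\sigma_1.$$
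Let $\ell=\ell(N)$ and $\Xi(s)=\pm\sqrt{2\ell}\,Q(U(s))/\sigma_1$. By Hölder's inequality with exponent $1+\delta$, hypercontractivity and (9),
$$\mathsf E\sup_se^{\Xi(s)}\le\mathsf Ee^{\Xi(N)}+\int_N^{2N}\mathsf E\big[|\Xi'(s)|e^{\Xi(s)}\big]ds\le C\ell\,e^{(1+\delta+o(1))\ell}.$$
Thus $\mathsf P(\sup\Xi>2(1+\delta)\ell)\le(\log N)^{-1-\delta+o(1)}$. This is summable over the dyadic $N$ and the weights, which proves (10).

Finally, (11) follows from $(\sigma_1\xi_1+\sigma_2\xi_2)^2\le(t\sigma_1^2+\sigma_2^2)(\xi_1^2/t+\xi_2^2)$. ∎

**Proposition 2.2.** *For large integers $J$, write $\Lambda=\Lambda(e^J)$ and $\ell=\log J$. There are probabilities $\mu_J$ on $\mathcal N\cap[e^J,e^{(1+o(1))J}]$, not depending on $\theta$, with the following property. Fix $c\in(0,1)$. Suppose that a moderate weight $w$ and numbers $y_1,y_2$, possibly depending on $J$, satisfy*
$$y_1^2\sigma_1^2\le2c\ell,\qquad y_1^2\sigma_1^2+y_2^2\sigma_2^2\le2c\Lambda.\tag{12}$$
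*Then $\sum_n\mu_J(n)\,\mathsf P^{y_1U_n+y_2V_n}\to\mathsf P_\theta$ in total variation as $J\to\infty$.*

*Proof.* Put $R=\exp(\log^2\Lambda)$. Then $\log R\le\ell^2$, $\log R=o(\Lambda)$, and $R$ grows faster than every power of $\Lambda$. Consider the blocks
$$\mathcal N\cap[x_j,2x_j),\qquad x_j=e^J(2R)^j,\quad1\le j\le J/\ell^3.$$
In each block, select a maximal subset in which no ratio of two distinct elements is a fraction with numerator and denominator at most $R$. This keeps at least a proportion $R^{-2}$ of the block.

Let $\mu_J$ choose a block uniformly and then a selected element of it uniformly. Each block has mass $e^{-(1-o(1))\ell}$. By (2), each point has mass at most $e^{-(1-o(1))\Lambda}$.

Two selected integers $n<n'$ have least common multiple at least $Rn$. An entry that is nonzero in both $V_n$ and $V_{n'}$ therefore has $|k-l|\ge Rn$. Lemma 2.3(b) gives
$$|\langle V_n,V_{n'}\rangle|\le\Lambda^CR^{-\rho}.$$
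If $n,n'$ lie in different blocks, splitting at $|k|=\sqrt{nn'}$ gives the same bound for $\langle U_n,U_{n'}\rangle$. Diagonal and off-diagonal matrices are always orthogonal. Since $|y_1|,|y_2|\le\Lambda^C$, these cross terms contribute $o(1)$ in (9).

Define
$$\alpha_n=e^{Q(y_1U_n)-y_1^2\sigma_1^2/2},\qquad L_n=\alpha_n\,e^{Q(y_2V_n)-y_2^2\sigma_2^2/2}.$$
The density of $\mathsf P^{y_1U_n+y_2V_n}$ is $(1+o(1))L_n$, uniformly in $n$. Choose $s>0$ and $c'<1$ with $(1+s)c<c'$, and put
$$L_n^*=L_n\mathbf 1\{\alpha_n\le e^{c'\ell},\ L_n\le e^{c'\Lambda}\}.$$
By (9) and (12),
$$\mathsf E(L_n-L_n^*)\le e^{-sc'\ell}\,\mathsf E\alpha_n^sL_n+e^{-sc'\Lambda}\,\mathsf EL_n^{1+s}\le Ce^{-s(c'-(1+s)c)\ell}\to0.$$
Moreover,
$$\mathsf EL_n^*L_{n'}^*\le(1+o(1))\begin{cases}e^{c'\Lambda},&n=n',\\ e^{c'\ell},&n\ne n'\text{ in the same block},\\1,&n,n'\text{ in different blocks}.\end{cases}$$
In the middle case, we bound $\alpha_n$ by $e^{c'\ell}$ and apply (9) to the three remaining factors.

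So $\sum\mu_J(n)L_n^*$ has mean $1+o(1)$ and second moment at most $1+o(1)$. It tends to 1 in $L^2$, and hence $\sum\mu_J(n)L_n\to1$ in $L^1$. ∎

## 3. Statistical estimation in the mixed model

### 3.1. The lower bound

Put $s_n=Dn^{1-2h}$ and $\omega_n=(D/A)n^{2(H-h)}$. At stage $n$ we use the local parametrization
$$\theta[p]=\big(H-\omega_np_1/2,\ \ Ae^{\omega_n(p_2-p_1\log n)},\ \ b^2+s_np_3\big),\tag{13}$$
with deleted coordinates of $p$ equal to zero. In the Wiener model only the last component is present.

Let $|p|\le n^{-1/2+o(1)}$. Then $|\theta[p]-\theta|=O(n^{-\rho})$. The inequality $|e^z-1-z|\le z^2e^{|z|}$ gives, for small $\rho$ and all $y\ne0$,
$$\frac{f_{\theta[p]}(ny)-f_\theta(ny)}{D|ny|^{1-2h}}=p^\top g(|y|)+O\big(\omega_n|p|^2(|y|^{\rho-1/2}+|y|^\rho)\big).$$
Averaging over $y=k/n+m$ with weights $\phi(y)$, we get
$$\frac{F_{n,k}(\theta[p])-F_{n,k}(\theta)}{F^0_{n,k}(\theta)}=p^\top G(k/n)+O\big(n^{-1/2-\rho}|k/n|^{\rho-1/2}\big).\tag{14}$$
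Thus $n\Gamma_1$ is the leading term of Whittle's information matrix for $p$.

For the targets $\psi=H$ and $\psi=a^2$, take $i=1$. For $\psi=b^2$, take $i=3$ and restrict $\Theta$ to $H>1/4$. Define
$$r_n=\kappa_i(\gamma(n))\sqrt{\frac{2\Lambda(n)}n}\times\begin{cases}\omega_n/2,&\psi=H,\\a^2\omega_n\log n,&\psi=a^2,\\s_n,&\psi=b^2.\end{cases}\tag{15}$$
These factors come from (13). For $a^2$, a change $\delta$ of the local parameter changes $\log a^2$ by
$$-\omega_n\delta_1\log n+O\big(\omega_n(|\delta_1|+|\delta_2|)\big).\tag{16}$$

**Theorem 3.1.** *Let $\mathcal N$ be regular, and let $\hat\psi_n$ be arbitrary measurable functions of $(M_{j/n})_{j\le n}$. For Lebesgue almost every $\theta\in\Theta$,*
$$\limsup_{n\in\mathcal N}\frac{|\hat\psi_n-\psi(\theta)|}{r_n}\ge1\qquad\mathsf P_\theta\text{-a.s.}$$

**Remark 3.1.** An exceptional set is unavoidable, as a constant estimator shows. The theorem assumes neither consistency nor regularity of the estimators.

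*Proof.* Fix $c\in(0,1)$. Take $J,\Lambda,\ell,R,\mu_J$ from Proposition 2.2 and its proof, and put $\gamma=\ell/\Lambda$. All estimates below are uniform over the support of $\mu_J$. On that support, (2) and (3) give $\Lambda(n)\sim\Lambda$ and $\kappa_i(\gamma(n))\sim\kappa_i(\gamma)$.

*Step 1: two alternatives.* At the rounded value $H^\circ=\lfloor RH\rfloor/R$, choose a minimizer $t$ of (3) and compute
$$p=\Gamma_t^{-1}e_i,\qquad y=c\sqrt{2\Lambda}/\tau,$$
with $\tau$ as in Lemma 2.1(d). Rounding makes $t,p,y$ piecewise constant in $\theta$. With $G$ and $q_t$ taken at the true $H$, put
$$w=p^\top G/q_t,\qquad K_n^\pm=\pm y(tU_n+V_n),\qquad\theta_n^\pm=\theta[\pm yp/\sqrt n].$$

The weight $w$ is moderate. By Lemma 2.1(d), at $H^\circ$ the pair $(y_1,y_2)=\pm(ty,y)$ satisfies (12) with $c^2$ in place of $c$, and $yp_i=c\sqrt{2\Lambda}\,\kappa_i(\gamma)$. Passing from $H^\circ$ to $H$ causes errors $O(\Lambda^C/R)$. Hence (12) holds for large $J$, and
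$$\sum_n\mu_J(n)\,\mathsf P^{K_n^\pm}\to\mathsf P_\theta\quad\text{in total variation}.\tag{17}$$

Interchange the labels $\pm$ if $i=1$. Then (13) and (16) give
$$\psi(\theta_n^\pm)-\psi(\theta)=\pm(c+o(1))\,r_n.\tag{18}$$
For $a^2$ we have used $|p_2|\le\sqrt{v_1v_2}\le C\ell\,p_1$, which follows from Lemma 2.1(b).

*Step 2: comparison on one partition.* By Lemma 2.3(a) and (8), the covariance of $\eta_n$ under $\mathsf P^{\pm y(tU_n+V_n)}$ is
$$\Pi_n\Sigma\Pi_n^\top\pm yn^{-1/2}\operatorname{diag}\big(p^\top G(k/n)\mathbf 1_{k\ne0}\big)+O(n^{-\rho})$$
in the norm $\|\cdot\|$. By (14) and the version of (7) for $E'-E$, the covariance of the same vector under $\theta[\pm yp/\sqrt n]$ has the same expansion.

Both matrices are bounded below by $I/C$, by Lemma 2.2. So the Kullback–Leibler divergence between these two Gaussian laws tends to zero. By Pinsker's inequality, the laws of the $n$th sample under $\mathsf P^{K_n^\pm}$ and $\mathsf P_{\theta_n^\pm}$ are at total variation distance $o(1)$.

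*Step 3: integration over the parameter.* Let $\mathcal E$ be the event that $(M_{t_1},\dots,M_{t_m})$ lies in a given product of intervals, where $0<t_1<\dots<t_m\le1$. Let $\mathcal E_n$ be the same event with each $t_j$ replaced by $\lfloor nt_j\rfloor/n$. Then $\mathbf 1_{\mathcal E_n}\to\mathbf 1_{\mathcal E}$ almost surely. Put
$$\mathcal A_\theta=\Big\{\limsup_{n\in\mathcal N}|\hat\psi_n-\psi(\theta)|/r_n<c^2\Big\},$$
$$\mathcal A_\theta^J=\bigcap_{n\in\mathcal N,\ n\ge e^J}\big(\mathcal E_n\cap\{|\hat\psi_n-\psi(\theta)|\le c^2r_n\}\big).$$
The events $\mathcal A_\theta^J$ increase to an event that almost surely contains $\mathcal A_\theta\cap\mathcal E$. Define also
$$\Phi_n^\pm(\vartheta)=\mathsf P_\vartheta\big(\mathcal E_n,\ \pm(\hat\psi_n-\psi(\vartheta))<0\big),$$
so that $\Phi_n^+(\vartheta)+\Phi_n^-(\vartheta)\le\mathsf P_\vartheta(\mathcal E_n)$. Applying (17) to $\mathcal A_\theta^J$, and then using (18) and Step 2, we obtain for each sign
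$$\mathsf P_\theta(\mathcal A_\theta\cap\mathcal E)\le\sum_n\mu_J(n)\,\Phi_n^\pm(\theta_n^\pm)+o(1).\tag{19}$$

Let $\mathcal B$ be a box with compact closure in $\Theta$. It splits into $O(R)=n^{o(1)}$ boxes on which $H^\circ$ is constant. On each of them, the map $\theta\mapsto\theta_n^\pm$ is $O(n^{-\rho})$-close to the identity in $C^1$, since differentiating (13) adds only logarithmic factors. A change of variables gives
$$\int_{\mathcal B}\Phi_n^\pm(\theta_n^\pm)\,d\theta\le\int_{\mathcal B}\Phi_n^\pm(\theta)\,d\theta+o(1).$$
Integrate (19), add the two signs and let $J\to\infty$. By dominated convergence,
$$2\int_{\mathcal B}\mathsf P_\theta(\mathcal A_\theta\cap\mathcal E)\,d\theta\le\int_{\mathcal B}\mathsf P_\theta(\mathcal E)\,d\theta.$$

Over a fixed compact box, consider the finite measure $\mathsf m=d\theta\,\mathsf P_\theta(dM)$ and the set $\mathcal A=\{(\theta,M):M\in\mathcal A_\theta\}$. We have proved $2\mathsf m(\mathcal A\cap\mathcal R)\le\mathsf m(\mathcal R)$ for the rectangles $\mathcal R=\mathcal B\times\mathcal E$. The inequality extends to finite disjoint unions and, by the monotone class theorem, to all measurable $\mathcal R$. Taking $\mathcal R=\mathcal A$ gives $\mathsf m(\mathcal A)=0$. It remains to let $c\uparrow1$ along a sequence. ∎

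### 3.2. An estimator attaining the bound

As a preliminary estimator we use that of [6], adapted to arbitrary $n$. For $r=1,2,4$, let
$$\mathcal V_r=\frac n{r\lfloor n/r\rfloor}\sum_{j=0}^{\lfloor n/r\rfloor-1}\big(M_{(j+1)r/n}-M_{jr/n}\big)^2.$$
Define $\tilde\theta$ by
$$2^{2\tilde H-1}=\frac{\mathcal V_2-\mathcal V_4}{\mathcal V_1-\mathcal V_2},\qquad\tilde a^2=\frac{n^{2\tilde H-1}(\mathcal V_1-\mathcal V_2)}{1-2^{2\tilde H-1}},\qquad\tilde b^2=\mathcal V_1-\tilde a^2n^{1-2\tilde H}.$$
If $\tilde H<1/4$, take $\tilde b^2=1$ instead. In the Wiener model, take $\tilde b^2=\mathcal V_1$.

Let $\hat t$ be the largest minimizer of $\Psi$ over $\mathcal T_n$, computed with $\tilde H$ and $\gamma(n)$. Put
$$\hat p_j=\frac1{2n}\sum_{k\ne0}w_{j,\hat t}(k/n)\,\frac{|Y_{n,k}|^2-F_{n,k}(\tilde\theta)}{F^0_{n,k}(\tilde\theta)},\qquad\psi_n^*=\psi\big(\tilde\theta[\hat p]\big),\tag{20}$$
where the weights are also computed at $\tilde H$. If any step is undefined or leaves $\Theta$, set $\psi_n^*=0$.

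**Theorem 3.2.** *Let $\mathcal N$ be regular. For every $\theta\in\Theta$,*
$$\limsup_{n\in\mathcal N}\frac{|\psi_n^*-\psi(\theta)|}{r_n}\le1\qquad\mathsf P_\theta\text{-a.s.}$$

*Proof.* All random estimates below hold almost surely.

*Step 1: the preliminary estimator.* We have $\mathsf E\mathcal V_r=b^2+a^2(n/r)^{1-2H}$. The correlations of fractional Gaussian noise are square summable for $H<3/4$, so $\operatorname{var}\mathcal V_r=O(n^{1-4h})$. Hence $\mathcal V_r-\mathsf E\mathcal V_r=O(n^{1/2-2h+o(1)})$, and substitution gives
$$|\tilde H-H|+|\tilde A-A|\le n^{-\beta_1+o(1)},\qquad|\tilde b^2-b^2|\le n^{-\beta_3+o(1)}\quad\text{if }H>1/4.$$
By (13), $\theta=\tilde\theta[p^*]$ with $|p^*|\le n^{-1/2+o(1)}$. For $H<1/4$, the same holds with $(H,A,1)$ in place of $\theta$.

Lemma 2.1(d) gives $\hat t\ge\Lambda^{-C}$. In this range of $t$, replacing $\tilde H$ by $H$ changes $\Psi$ by a factor $1+o(1)$. By Lemma 2.1(c), $v_i(t)/t$ is nonincreasing, so rounding $t$ upward to $\mathcal T_n$ increases $\Psi$ by a factor at most $e^{1/m_n}$. Therefore, at the true $H$,
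$$\Psi(\hat t)\le(1+o(1))\,\kappa_i(\gamma(n))^2.\tag{21}$$

*Step 2: linearization.* We claim that, with weights now computed at the true $H$,
$$\sqrt n\,(\hat p_j-p_j^*)=Q\big(T_n(w_{j,\hat t})\big)+O(n^{-\rho}).\tag{22}$$
Split the numerator in (20) as
$$\big(F_{n,k}(\tilde\theta[p^*])-F_{n,k}(\tilde\theta)\big)+\big(\mathsf E|Y_{n,k}|^2-F_{n,k}(\tilde\theta[p^*])\big)+\big(|Y_{n,k}|^2-\mathsf E|Y_{n,k}|^2\big).$$

By (14) at $\tilde\theta$ and the identity $\int_0^{1/2}w_{j,t}G=e_j$, the first term contributes $p_j^*+O(n^{-1/2-\rho})$.

The second term, divided by $F^0_{n,k}$, is $O(|k|^{-1+2\varepsilon})$ by (7). For $H<1/4$, replacing $b^2$ by 1 adds $O(|k|^{2H-1})$. Both errors are $O(|k|^{-1/2-\rho})$, so their contribution is $O(n^{-1/2-\rho})$ after decreasing $\rho$.

The third term contributes $(1+O(n^{-\rho}))\,n^{-1/2}\,\Xi_{\hat t}(\tilde H)$, where
$$\Xi_t(H')=\frac1{2\sqrt n}\sum_{k\ne0}\Big(w_{j,t}^{H'}\frac{S^H}{S^{H'}}\Big)(k/n)\,\big(|\eta_{n,k}|^2-\mathsf E|\eta_{n,k}|^2\big)$$
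and superscripts indicate the Hurst parameter. On a small fixed interval $\mathcal I$ around $H$, the weights in this sum and their $H'$-derivatives are $O(\Lambda^C|k/n|^{\rho-1/2})$. Hypercontractivity, Minkowski's inequality and the Borel–Cantelli lemma give
$$|\Xi_t(H)|+\int_{\mathcal I}|\Xi_t'|^2\le n^{o(1)}$$
simultaneously for the $O(\ell^2)$ relevant values of $t$. By the Cauchy–Schwarz inequality,
$$|\Xi_{\hat t}(\tilde H)-\Xi_{\hat t}(H)|\le|\tilde H-H|^{1/2}n^{o(1)}=O(n^{-\rho}).$$
Since $\Xi_t(H)=Q(T_n(w_{j,t}))$, this proves (22).

*Step 3: conclusion.* Combining (11), (21) and (22), we get
$$|\hat p_i-p_i^*|\le(1+o(1))\,\kappa_i(\gamma(n))\sqrt{2\Lambda(n)/n}.$$
For $i=1$, Lemma 2.1(b) bounds $|\hat p_2-p_2^*|$ by $C\ell(n)$ times the same expression. The values of $\omega_n$ and $s_n$ at $\tilde\theta$ and at $\theta$ are asymptotically equal. The theorem follows from (13) and (16). ∎

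### 3.3. Optimality of the Whittle estimator

Taking $t=1$ instead of $\hat t$ in (20) gives a scoring step for Whittle's likelihood, with limiting weights. We call the result the *one-step Whittle estimator* and denote it by $\psi_n^W$. In this subsection, $\sigma_1$ and $\sigma_2$ refer to $w_{i,1}$, and
$$\gamma_c=\frac{\sigma_1^2}{\sigma_1^2+\sigma_2^2}\in(0,1).$$

**Theorem 3.3.** *Let $\mathcal N$ be regular with $\gamma(n)\to\gamma\in(0,1]$, and let $\theta\in\Theta$.*

*If $\gamma\ge\gamma_c$, then $\kappa_i(\gamma)^2=v_i(1)$ and $\limsup_{n\in\mathcal N}|\psi_n^W-\psi|/r_n=1$ almost surely.*

*If $\gamma<\gamma_c$, then, almost surely,*
$$\limsup_{n\in\mathcal N}\frac{|\psi_n^W-\psi|}{r_n}=\frac{\sigma_1\sqrt\gamma+\sigma_2\sqrt{1-\gamma}}{\kappa_i(\gamma)}>1.$$

*Proof.* Expansion (22) also holds for $t=1$. We first show that
$$\limsup_{n\in\mathcal N}\frac{|Q(T_n(w_{i,1}))|}{\sqrt{2\Lambda(n)}}=L:=\max\{\sigma_1z_1+\sigma_2z_2:\ z_1^2\le\gamma,\ z_1^2+z_2^2\le1\}.$$
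The upper bound follows from (10). For the lower bound, take a maximizer $z$, a number $c\in(0,1)$, and $y_j=c\sqrt{2\Lambda}\,z_j/\sigma_j$ in Proposition 2.2. By (9), the expectation of $e^{-Q(T_n)}$ under $\mathsf P^{y_1U_n+y_2V_n}$ is $\exp(-cL\sqrt{2\Lambda}+O(1))$. So $Q(T_n)>c^2L\sqrt{2\Lambda(n)}$ with probability tending to one under that measure.

By Proposition 2.2, the $\mathsf P_\theta$-probability that this happens for some $n\in\mathcal N$, $n\ge e^J$, also tends to one. These events decrease in $J$, so the inequality holds infinitely often almost surely. Now let $c\uparrow1$. The upper limit in the theorem is therefore $L/\kappa_i(\gamma)$.

Suppose $\gamma\ge\gamma_c$. Then $L^2=\sigma_1^2+\sigma_2^2=v_i(1)$. For any $t$, the Cauchy–Schwarz inequality gives
$$v_i(1)^2=\Big(\int_0^{1/2}w_{i,t}w_{i,1}\Big)^2\le v_i(t)\big(\sigma_1^2/t+\sigma_2^2\big)\le v_i(1)\Psi(t).$$
Hence $t=1$ minimizes $\Psi$, and $\kappa_i(\gamma)=L$.

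Suppose $\gamma<\gamma_c$. Then $L=\sigma_1\sqrt\gamma+\sigma_2\sqrt{1-\gamma}$. Put $t=(\sigma_2/\sigma_1)\sqrt{\gamma/(1-\gamma)}<1$. If $w_{i,t}=w_{i,1}$, then $(1-q)w_{i,1}$ would be a nonzero linear combination of the coordinates of $G$. It tends to zero at the origin, contrary to (5). So Lemma 2.1(c) gives
$$\kappa_i(\gamma)^2\le\Psi(t)<(1-\gamma+\gamma/t)(t\sigma_1^2+\sigma_2^2)=L^2.\qquad∎$$

## 4. Examples

### 4.1. Dyadic partitions

In the setting of [6], $\Lambda(n)\sim\log\log n$, and the bound for $H$ is
$$r_n\sim\frac D{2A}\,n^{-\min(1/2,\ 3/2-2H)}\sqrt{2(\Gamma_1^{-1})_{11}\log\log n}.$$
The one-step Whittle estimator attains it. These partitions are nested, so here the lower bound also covers estimators that use all earlier samples.

### 4.2. The Wiener model

Here $G=1$ and $q(x)=1-\frac23\sin^2\pi x$. Hence
$$v_3(t)=2\sqrt{t(2+t)/3},\qquad\gamma_c=2/3.$$
Minimizing (3) gives $\kappa_3(\gamma)^2=2$ for $\gamma\ge2/3$. For $\gamma<2/3$ it gives
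$$\kappa_3(\gamma)^2=2(1-\gamma)(2+t)\sqrt{t(2+t)/3},\qquad\text{where } t(1+t)=\frac\gamma{1-\gamma}.$$

By Parseval's identity, $\psi_n^W=\mathcal V_1+(\mathcal V_1-M_1^2)/n$. So the ordinary quadratic variation attains the bound along $\lfloor2^{j^\gamma}\rfloor$, $0<\gamma\le1$, exactly when $\gamma\ge2/3$. In particular, it is optimal along the powers of two. By the same theorem, it is not optimal along the numbers $2^j3^k$.

### 4.3. Dense sequences of partitions

If $\gamma(n)\to0$, then $\Psi(\gamma(n))\to0$, so the minimizer in (3) tends to zero. By Lemma 2.1(b), the problem reduces to minimizing $(1+\gamma/t)t^{1-\nu}$, where $\nu=\nu_i$. The minimum is at $t=\gamma\nu/(1-\nu)$, which gives
$$2\Lambda(n)\,\kappa_i(\gamma(n))^2\sim\frac{2(4\zeta(d))^\nu(\Gamma_*^{-1})_{ii}}{\nu^\nu(1-\nu)^{1-\nu}}\ \Lambda(n)^\nu\,\ell(n)^{1-\nu}.$$
Together with (15), this determines the exact constant.

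For example, along all integers and for $1/2<H<3/4$, the bound for $H$ has order
$$n^{2H-3/2}(\log n)^{3/4-H}(\log\log n)^{H-1/4}.$$
In the Wiener model, $\nu=1/2$ and $\Gamma_*=\pi/2$, so along all integers
$$r_n\sim b^2n^{-1/2}\Big(\frac{128}3\log n\,\log\log n\Big)^{1/4}.$$

### 4.4. Summary

For a regular sequence of partitions and almost every $\theta\in\Theta$, formula (15) is the smallest almost sure error of estimators using one partition at a time. Estimator (20) attains it. The usual likelihood weights suffice when $\gamma(n)$ tends to a limit at least $\gamma_c$, which includes the dyadic case. For denser sequences, the optimal weights have the form $p^\top G/q_t$ with $t<1$. The boundary values $H=1/4$, $1/2$ and $3/4$ of the mixed model are not covered.
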